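# The Price of Personal Discriminators in Federated Generative Learning Is ln K

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated distillation trains one generator against a personal discriminator at each of $K$ clients and averages the local objectives. Its analysis assumes that this is as good as training against the pooled data. We determine how close to true this assumption can be made. Over all averages of local objectives, the best approximation factor in Jensen–Shannon divergence to the pooled distribution lies between $\ln K$ and $\ln K+2$. The upper bound is attained by a likelihood-ratio discriminator with odds clipped at $eK$, and the lower bound needs no regularity assumption. We then remove the assumption of optimal discriminators. For any $M$ generators and arbitrary client densities, $m$ samples per client give a factor $O(\ln K)$, independent of $M$, with remainder $\tilde O(\ln M/m)$. The order $\ln K$ is optimal even for objectives designed for one known generator class. Both upper bounds yield distillation guarantees that allow a misspecified generator and contain no heterogeneity term.

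## 1. Introduction

Data-free federated distillation needs a generator that represents all clients. DaFKD [16] obtains one by giving each client its own discriminator and averaging the generator updates. Each client can then train for many steps alone, and the server only forms sums.

Theorem 1 of [16] states that the optimal generator is the mixture of the client distributions. The paper's heterogeneity-free generalization bound rests on this statement. Its proof identifies the Jensen–Shannon centroid with the arithmetic mean, but the two differ: a client holding a $1/K$ share of the data can receive exponentially little of the generated mass (Proposition 1).

The underlying question remains. *Can any choice of local objectives make personal discriminators as good as a discriminator that sees all the data?*

Making the mixture the unconstrained optimum is not enough, because a real generator class does not contain the mixture. Maximum likelihood has the correct optimum, yet it gives infinite loss to an excellent generator that misses a tiny part of the data. A centralized GAN with an optimal discriminator selects the best generator in Jensen–Shannon divergence from *every* class [9]. We ask what factor must be lost relative to this guarantee. Our contributions are:

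- **The optimal factor, up to an additive 2.** A clipped discriminator loses at most $\ln K+2$, and every average of local objectives loses more than $\ln K$. The upper bound improves when client domains overlap less, and equals $2$ for disjoint domains.
- **A finite-sample method.** It attains $O(\ln K)$ with a fast remainder, without assuming that client densities or density ratios can be estimated.
- **A lower bound for a fixed class.** On one class, every objective can select a generator at constant divergence from the data although another lies within $O(1/\ln K)$.
- **Distillation guarantees** without an exact generator.

## 2. Related Work

**Federated GANs.** MD-GAN [10] averages feedback from local discriminators, and Yonetani *et al.* [19] target the normalized maximum of the client densities. The Jensen–Shannon centroid is studied in [14]. Zhang *et al.* [20] observed that averaging favors common patterns. Their UA-GAN recovers the mixture by combining all clients' odds on every generated sample at every step. It thus simulates a shared discriminator and gives up local generator training. We quantify the cost of keeping the objective a sum of local terms.

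**Aggregating local scores.** Averaged Bregman divergences are minimized at the mean [2]. Closest to our question, Wang *et al.* [17] show that averaged kernel distances preserve the centralized ranking of generators, while local Fréchet distances do not determine it. They analyze given scores, whereas we optimize over all scores and allow approximation. Approximate ranking from centralized samples is studied in [1].

**Robust density estimation.** Estimators built from pairwise tests achieve constant factors in Hellinger distance [3, 5], but they combine pooled test statistics nonlinearly. Likelihood is additive, but comparing it with Hellinger distance costs the logarithm of a density-ratio bound [18]. He and Simpson [11] prove dimension-dependent bias bounds for locally linear estimators. Our bounds depend on the number of clients and assume no smoothness.

**Federated distillation.** FedGO [12] removes the factor $K+1$ from the bound of [16] by weighting local models with discriminator odds. It assumes optimal discriminators, and its weights are exact on the support of a given generator. Our results control the generator itself.

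## 3. Methodology

### 3.1. Problem Formulation

There are $K\ge2$ clients with distributions $p_1,\dots,p_K$ on an infinite space whose points are measurable. The pooled distribution is $p=\frac1K\sum_kp_k$. We identify distributions with densities under a common dominating measure. Define

$$J(p,q)=\int j(p,q),\qquad j(a,b)=a\log_2\frac{2a}{a+b}+b\log_2\frac{2b}{a+b}.$$

This is twice the Jensen–Shannon divergence in bits. Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The ratio $j(t,1)/(\sqrt t-1)^2$ extends to a positive continuous function on $[0,\infty]$, so $J$ and $d_H^2$ agree up to absolute factors. We also use the standard bounds $\mathrm{TV}\le d_H$ and $J\le2\,\mathrm{TV}$.

A **federated objective** has the form

$$\mathcal L(q)=\frac1K\sum_{k=1}^K\Phi_k(p_k,q),\tag{1}$$

where the $\Phi_k$ are arbitrary functions with values in $\mathbb R\cup\{+\infty\}$. This covers the value of any game between the generated distribution $q$ and a personal discriminator, with any loss, architecture or regularizer.

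The **approximation factor** of $\mathcal L$ is the least $C$ such that, for all $p_1,\dots,p_K,q,q'$,

$$\mathcal L(q')\le\mathcal L(q)\quad\Longrightarrow\quad J(p,q')\le C\,J(p,q).\tag{2}$$

Equivalently, every minimizer $\hat q$ of $\mathcal L$ over every class $\mathcal Q$ satisfies $J(p,\hat q)\le C\inf_{q\in\mathcal Q}J(p,q)$.

With optimal discriminators, DaFKD minimizes (1) with $\Phi_k=J$. Its factor is infinite for $K\ge3$.

**Proposition 1.** *Let $K-1$ clients hold the point mass $\delta_0$ and one hold $\delta_1$. The minimizer of $\sum_kJ(p_k,q)$ over distributions on $\{0,1\}$ has $q(1)<1/(2^{K-1}-1)$, whereas $p(1)=1/K$.*

*Proof.* We have $\partial_bj(a,b)=\log_2\frac{2b}{a+b}$. Hence the minimizer is interior and satisfies $1+1/q(1)=(1+1/q(0))^{K-1}>2^{K-1}$. ∎

### 3.2. Clipped Domain Discriminator

Let $w=D/(1-D)$ be the odds of a discriminator $D$. Each client uses

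$$\Phi^{\rm clip}(p_k,q)=\sup_{0<w\le eK}\Big\{\mathbb E_{p_k}\ln w-\mathbb E_q\,w+1\Big\}.\tag{3}$$

The optimal odds are $w_k=\min(p_k/q,\,eK)$. Without the cap, (3) is the variational formula for KL divergence [13]. Clipping density ratios is a familiar way to reduce variance [15].

**Discussion.** The level of the cap is what matters here. Since $p_k\le Kp$, no client reaches it where $p\le eq$. In that region the local objectives add up as likelihoods do. The cap acts only where the generator already underweights the pooled data, and there it keeps the penalty bounded.

### 3.3. Learning from Finite Samples

The value (3) cannot in general be estimated from samples. We use a dual description, of the infimal-convolution type studied in [6]. Up to a term independent of $q$, the objective with cap $T$ is formally

$$\min_{\tilde q\ge q}\Big\{-\mathbb E_{p_k}\ln\tilde q+T\int(\tilde q-q)\Big\}.$$

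Thus a client may *patch* the generator, at price $T$ per unit of added mass. This formula serves only as motivation. Algorithm 1 builds patches from the generator class and charges for their description length, as in [4].

> **Algorithm 1: Selection with local patches**
>
> **Input:** a class $\mathcal Q$ of $M\ge2$ densities, $2m$ samples per client with $m\ge2$, and $\delta\in(0,1)$.
>
> For a large absolute constant $C_0$, set
> $$T=C_0K,\qquad \zeta=\frac{\ln(MK/\delta)}m,\qquad \varepsilon=C_0\,\zeta\ln(Tm^3).$$
>
> **In each client $k$:**
>
> 1. Start with weights $\omega_q=1$ for $q\in\mathcal Q$. For $i=1,\dots,m$, set $R_i=m\sum_q\omega_qq/\sum_q\omega_q$, then double $\omega_q$ for every $q$ with $q(x_i)>R_i(x_i)$. Put $R=\max_iR_i$ and $s_0=R/(Tm^3)$.
> 2. A *patch of length $t$* is a function obtained from $s_0$ by $t$ moves, each of the form
> $$s\leftarrow\max(s/2,\,s_0)\quad\text{or}\quad s\leftarrow\max\Big(s,\ \frac{q'}{4T}\mathbf 1[q'>Tq]\Big),\qquad q,q'\in\mathcal Q.$$
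> 3. Write $[q]_s=\min(R,\max(q,s))$, and let $\hat p_k$ be the empirical law of the other $m$ samples. For each $q\in\mathcal Q$, report
> $$\hat\Phi_k(q)=\min_{t\ge0}\ \min_{s\text{ of length }t}\Big\{-\mathbb E_{\hat p_k}\ln[q]_s+T\int s+\varepsilon t\Big\}.$$
> A sample at which all members of $\mathcal Q$ vanish contributes zero.
>
> **In the server:** return a minimizer of $\hat{\mathcal L}=\frac1K\sum_k\hat\Phi_k$.

The minimum exists because the first term is bounded below and there are finitely many patches of each length. The protocol has one round, and the server needs only the sum of the messages.

### 3.4. Theoretical Analysis

Let $\alpha_k(x)=p_k(x)/(Kp(x))$ be the probability that $x$ came from client $k$. Where $p(x)=0$, take $\alpha(x)=(1,0,\dots,0)$. The entropy $\operatorname{Ent}(\alpha(x))\le\ln K$ measures how much the domains overlap at $x$.

**Theorem 1.** *The objective (3) satisfies, for all $p_1,\dots,p_K$ and $q$,*

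$$J(p,q)\ \le\ \mathcal L(q)-\mathcal L(p)\ \le\ \int\big(2+\operatorname{Ent}(\alpha)\big)\,j(p,q).\tag{4}$$

*In particular, $p$ is its unique minimizer, and its approximation factor is at most $\ln K+2$.*

The proof is in Appendix A. If at most $r$ domains overlap at any point, the factor is at most $\ln r+2$. By (4), an optimization error $\xi$ adds only $\xi$ to the guarantee.

**Theorem 2.** *Every federated objective has approximation factor greater than $\ln K$.*

Appendix B constructs two generators that look identical to each client up to a relabeling of points. Their divergences from the pooled data nevertheless differ by a factor above $\ln K$. All local $f$-divergences tie on this pair, so replacing their average by a maximum, or by any other function of them, does not help.

The experiments of [16] use $K=20$. For this value, the best possible factor is between $2.99$ and $5$. In the example of Proposition 1, the original objective gives mass below $2\cdot10^{-6}$ to a domain holding five percent of the data.

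**Theorem 3.** *There are absolute constants $C_0$ and $c$ with the following property. Let the client densities be arbitrary and the samples independent. With probability at least $1-\delta$, all $q,q'\in\mathcal Q$ with $\hat{\mathcal L}(q')\le\hat{\mathcal L}(q)$ satisfy*

$$J(p,q')\le c\left[\ln K\cdot J(p,q)+\frac{\ln(MK/\delta)\,\ln(Km)}m\right].\tag{5}$$

*In particular, (5) holds for the output of Algorithm 1 and the best $q\in\mathcal Q$.*

The proof is in Appendix C. For comparison, smoothing the likelihood by the class average leaves density ratios of order at least $M$. The usual analysis then gives a factor of order at least $\ln M$, which for a discretized parametric model grows with the number of parameters. In (5), the size of the class affects only the remainder.

Algorithm 1 uses knowledge of $\mathcal Q$. The next result shows that such knowledge cannot improve the order of the factor, even if only the global minimizer must be good.

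**Theorem 4.** *Let $n\ge2$ and $K\ge8n4^n$. There is a finite class $\mathcal Q$, with pairwise total variation distances at least $1/32$, that has the following property. For every federated objective, there are point-mass clients and $q\in\mathcal Q$ such that $\mathrm{TV}(p,q)\le1/n$ and some minimizer of $\mathcal L$ over $\mathcal Q$ differs from $q$.*

The proof is in Appendix D. For large $K$ we can take $n=\Theta(\ln K)$. That minimizer then has divergence $\Omega(1)$, while $J(p,q)=O(1/\ln K)$. Samples from point masses are deterministic, so the theorem also covers scores computed from any number of samples.

The order $\Theta(\ln K)$ carries over to every divergence equivalent to $J$, including squared Hellinger distance and triangular discrimination.

## 4. Consequences for Federated Distillation

Suppose the clients share the conditional law of the label given $x$. Let the loss take values in $[0,1]$ and be convex and $1$-Lipschitz in the prediction. Write $\mathcal R_u$ for the risk under $u$.

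Given any local models $h_k$ and a generator $q$, form the domain-aware ensemble $\bar h=\sum_kw_kh_k/\sum_kw_k$ from the optimal odds of (3). Use uniform weights wherever this expression is undefined.

**Corollary 1.** *If $q$ minimizes the clipped objective over $\mathcal Q$, then every student $h$ satisfies*

$$\mathcal R_p(h)\le\frac1K\sum_k\mathcal R_{p_k}(h_k)+e\,\mathbb E_q\|h-\bar h\|+5(\ln K+2)\inf_{q^*\in\mathcal Q}J(p,q^*).$$

*Proof.* On $U=\{0<p\le eq\}$ no odds are clipped, so the ensemble weights equal $\alpha_k$. By convexity, the contribution of $U$ to $\mathcal R_p(\bar h)$ is at most the first term. Replacing $\bar h$ by $h$ on $U$ costs at most the second term.

The function $j(t,1)/t$ increases on $[1,\infty)$ and exceeds $1/5$ at $t=e$. Hence $p(U^c)\le5J(p,q)$, and Theorem 1 finishes the proof. ∎

The bound in [16] multiplies the risk by $K+1$ and assumes $q=p$. Here the multiplier is $1$, as in [12], and the generator need not cover the data. The distillation error is measured on generated samples, where the server can minimize it.

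There is also a finite-sample consequence. Suppose $\mathcal Q$ generates labeled pairs, and let $\hat q$ be the output of Algorithm 1. For any loss in $[0,1]$, the triangle inequality in $L^2$ gives $|\sqrt{\mathcal R_p(h)}-\sqrt{\mathcal R_{\hat q}(h)}|\le d_H(p,\hat q)$. A student $\hat h$ that minimizes $\mathcal R_{\hat q}$ over any class $\mathcal H$ therefore satisfies

$$\sqrt{\mathcal R_p(\hat h)}\le\inf_{h\in\mathcal H}\sqrt{\mathcal R_p(h)}+2d_H(p,\hat q).$$

Theorem 3 bounds the last term. This statement requires no common labeling rule.

## 5. Conclusion

Averaging local objectives cannot match a shared discriminator, and the best possible loss is a factor $\ln K+O(1)$. Its order remains attainable from finite samples under arbitrary heterogeneity.

These results concern objectives and their minimizers. We do not prove convergence of gradient training, and Algorithm 1 uses density access and exhaustive search. Its remainder depends on the local sample size $m$, and we do not determine the best dependence of that remainder on $K$. The lower bounds concern deterministic objectives of the form (1), so they do not restrict methods with shared discriminators.

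## A. Proof of Theorem 1

For $T\ge e$ and $a,b\ge0$, define

$$\psi_T(a,b)=\sup_{0<w\le T}(a\ln w-bw+b)=\begin{cases}a\ln(a/b)-a+b,&a\le Tb,\\ a\ln T-(T-1)b,&a>Tb,\end{cases}$$

with $\psi_T(0,b)=b$. Pointwise maximization gives $\Phi^{\rm clip}(p_k,q)=\int\psi_{eK}(p_k,q)$. This is finite because $0\le\psi_T(a,b)\le a\ln T+b$. The function $\psi_T(a,\cdot)$ is continuous, vanishes at $a$, and has derivative $1-\min(a/b,T)$ at $b>0$.

**An exact identity.** Fix $x$ with $p(x)>0$. For every $b>0$,

$$\frac1K\sum_k\min(p_k/b,\,eK)=\sum_{k:\,\alpha_k>0}\alpha_k\min(p/b,\,e/\alpha_k).$$

Subtract both sides from $1$ and integrate from $b=p(x)$ to $b=q(x)$. This gives

$$\frac1K\sum_k\big[\psi_{eK}(p_k,q)-\psi_{eK}(p_k,p)\big]=\sum_{k:\,\alpha_k>0}\alpha_k\,\psi_{e/\alpha_k}(p,q).\tag{6}$$

If $p(x)=0$, both sides equal $q(x)$. Since $\sum_k\alpha_k(1+\ln(e/\alpha_k))=2+\operatorname{Ent}(\alpha)$, it remains to prove

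$$j\le\psi_T\le(1+\ln T)\,j\qquad(T\ge e).\tag{7}$$

By homogeneity and continuity, it suffices to compare $\kappa(t)=\psi_T(t,1)$ with $g(t)=j(t,1)$. Both equal $1$ at $t=0$ and have a double zero at $t=1$. Their derivatives are

$$\kappa'(t)=\ln\min(t,T),\qquad g'(t)=1-\log_2(1+1/t).$$

On $(0,T)$ we have $\kappa''/g''=(1+t)\ln2$.

**Lower bound in (7).** Put $t_0=1/\ln2-1\in(0,1)$. On $[t_0,T]$, the difference $\kappa-g$ is convex with a double zero, hence nonnegative. On $[0,t_0]$ it is concave with nonnegative endpoint values. For $t\ge T$ we have $\kappa'\ge1\ge g'$.

**Upper bound in (7).** On $(0,1]$ we have $\kappa''\le2g''$, so $\kappa\le2g$. On $[1,T]$, the function $(1+\ln T)g'-\kappa'$ is concave in $\ln t$ and vanishes at $t=1$. At $t=T$ it equals

$$1-(1+\ln T)\log_2(1+1/T).$$

This is positive, because the subtracted product decreases on $[e,\infty)$ and is below $0.91$ at $e$. Beyond $T$ the function increases. It is therefore nonnegative on $[1,\infty)$, and integration proves (7).

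Integrating (6) now gives (4). If $\mathcal L(q')\le\mathcal L(q)$, then

$$J(p,q')\le\mathcal L(q')-\mathcal L(p)\le\mathcal L(q)-\mathcal L(p)\le(\ln K+2)J(p,q).\qquad∎$$

## B. Proof of Theorem 2

The construction shifts a harmonic profile by one place, a device also used in entanglement embezzlement [8].

**Clients.** Let $N=K\cdot K!$. For $i=1,\dots,K$, create a layer of $N/i$ points and split it into $K$ equal parts. Part $a$ is owned by clients $a,\dots,a+i-1$ modulo $K$. Each client then owns $N/K$ points in every layer. Let $p_k$ be uniform on the $N$ points of client $k$. Then $p(x)=i/(KN)$ on layer $i$, and each layer has mass $1/K$.

**Generators.** Put $Z=(K-1)N$. For each $i<K$, add a group of $N/i-N/(i+1)$ points owned by nobody. Define $q$ and $q'$ by

| Location of $x$ | $q(x)$ | $q'(x)$ |
|---|---|---|
| layer $i<K$ | $i/Z$ | $(i-1)/Z$ |
| layer $K$ | $0$ | $(K-1)/Z$ |
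| unowned group $i$ | $0$ | $i/Z$ |

For $1\le i<K$, both functions take the value $i/Z$ exactly $N/i$ times. So they are probability distributions and rearrangements of one another.

On the support of any one client, both take each of the values $0,1/Z,\dots,(K-1)/Z$ exactly $N/K$ times. They are thus rearrangements of one another on that support, and also on its complement. Hence for each $k$ there is a permutation $\tau_k$ of the points with $\tau_kp_k=p_k$ and $\tau_kq=q'$.

**No objective always prefers $q$.** Summing over all permutations $\sigma$ of the points, and substituting $\sigma\tau_k$ for $\sigma$, gives

$$\sum_\sigma\Phi_k(\sigma p_k,\sigma q)=\sum_\sigma\Phi_k(\sigma p_k,\sigma q')\qquad\text{for every }k.$$

Suppose $\mathcal L(\sigma q)<\mathcal L(\sigma q')$ held for every relabeled instance $(\sigma p_k)_k$. All terms on the left would then be finite, and summing over $k$ would contradict these identities. So some instance has $\mathcal L(\sigma q')\le\mathcal L(\sigma q)$. Relabeling preserves $J$, so the approximation factor is at least $J(p,q')/J(p,q)$.

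**The divergences.** The generator $q$ misses layer $K$, and $p/q=1-1/K$ on its support. By (7), $j(1-u,1)\le(1-u)\ln(1-u)+u\le u^2$. Hence

$$J(p,q)\le\frac1K+\frac1{K^2}.$$

Let $H_K=\sum_{i\le K}1/i$. The generator $q'$ misses layer $1$ and puts mass $(H_K-1)/(K-1)$ on unowned points. Hence

$$J(p,q')\ge\frac1K+\frac{H_K-1}{K-1}\ge\frac{H_K}K.$$

Since $H_K\le(K+1)/2$ and $H_K>\ln K+0.57$, the ratio is at least $H_K\frac K{K+1}\ge H_K-\frac12>\ln K$. ∎

## C. Proof of Theorem 3

Take $C_0\ge64$, so that $T\ge128$. In this proof, $c$ denotes absolute constants that do **not** depend on $C_0$. Put $\Lambda=\ln(4T)$, and note that $1/m\le\zeta\le\Lambda\zeta\le\varepsilon$. We omit the client index from $R$ and $s_0$.

**Step 1: the envelope.** Clearly $\int R\le m^2$, so $T\int s_0\le1/m$. We use the reweighting argument of [7]. By Markov's inequality, each round doubles at most a $1/m$ fraction of the total weight. The final total is at most $eM$, so each weight is doubled at most $\log_2(eM)$ times.

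Fix $k$ and $q$, and let $Y_i=\mathbf 1[q(x_i)>R_i(x_i)]$. Given the past, its mean is $\pi_i=p_k(q>R_i)$. Since $R\ge R_i$, we have $\pi_i\ge p_k(q>R)$. The process $\exp\sum_i(\pi_i/2-Y_i)$ is a supermartingale, and $\sum_iY_i\le\log_2(eM)$. Markov's inequality and a union bound give, with probability at least $1-\delta/3$,

$$p_k(q>R)\le c\zeta\qquad\text{for all }k\text{ and }q\in\mathcal Q.\tag{8}$$

From now on, condition on the first halves of the samples. This fixes all available patches.

**Step 2: a bounded test.** This step follows the usual analysis of Hellinger tests [3, 5]. For $q,q'\in\mathcal Q$, put

$$h=d_H(q,q'),\qquad\eta=d_H(p,q),\qquad G=\{q'>Tq\}.$$

Off $G$, let $y=q'/q$, with $0/0=1$. Define $\chi=\Lambda$ on $G$ and $\chi=\ln\max(y,1/4)$ off $G$. Then $|\chi|\le\Lambda$, and pointwise

$$q\chi+\tfrac14q'\mathbf 1_G\le q'-q-\tfrac13(\sqrt{q'}-\sqrt q)^2,\qquad q\chi^2\le16(\sqrt{q'}-\sqrt q)^2.\tag{9}$$

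There are three cases to check.

- Off $G$ with $y\ge1/4$, use $\ln y\le y-1-(\sqrt y-1)^2$ and $|\ln y|\le4|\sqrt y-1|$.
- Off $G$ with $y<1/4$, use $4/3\le\ln4\le2$.
- On $G$, use $\Lambda/T+1/4\le2/3-1/T$ and $\Lambda\le4(\sqrt T-1)$.

Write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. Integrating (9) and applying Cauchy–Schwarz gives

$$\mathbb E_p\chi+\tfrac14q'(G)\le-\tfrac13h^2+8\eta h+\Lambda\eta^2.$$

Since $p\le2q+2(\sqrt p-\sqrt q)^2$, we also have $\mathbb E_p\chi^2\le32h^2+2\Lambda^2\eta^2$.

Let $\hat p=\frac1K\sum_k\hat p_k$. Apply Bernstein's inequality to the $Km$ independent samples. With probability at least $1-\delta/3$, all pairs satisfy $\mathbb E_{\hat p}\chi\le\mathbb E_p\chi+c(h+\Lambda\eta)\sqrt\zeta+c\Lambda\zeta$. Therefore

$$\mathbb E_{\hat p}\chi+\tfrac14q'(G)\le-\tfrac14h^2+c(\Lambda\eta^2+\varepsilon).\tag{10}$$

**Step 3: uniform control of patches.** For $f\in\mathcal Q$, let $Z_f=\{p>2f\}$. On this set $(\sqrt p-\sqrt f)^2\ge p/12$, so $p(Z_f)\le12d_H^2(p,f)$.

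For a fixed set $E$, we have $\mathbb E\,e^{m\hat p_k(E)}\le e^{2mp_k(E)}$. Thus $\hat p_k(E)\le2p_k(E)+\lambda/m$ except with probability $e^{-\lambda}$. Apply this to the sets $Z_f$ and $\{f>R\}$ with $\lambda=c\ln(MK/\delta)$. Apply it also to $E=\{s>f/4\}\setminus Z_f$ with $\lambda=c(t+1)\ln(MK/\delta)$, for each patch $s$ of length $t$. For this last set,

$$p_k(E)\le Kp(E)\le2Kf(E)\le8K\int s.$$

There are at most $(M^2+1)^t$ patches of length $t$, so the failure probabilities sum to at most $\delta/3$. Using (8), we obtain for all $k,f,t,s$

$$\hat p(Z_f)\le24d_H^2(p,f)+c\zeta,\qquad\hat p_k(f>R)\le c\zeta,\tag{11}$$

$$\hat p_k(s>f/4)\le\hat p_k(Z_f)+16K\int s+c(t+1)\zeta.\tag{12}$$

The rest of the proof is deterministic on these events.

**Step 4: optimal patches are small.** Let $s=s_k$, of length $t$, attain $\hat\Phi_k(q')$. Put $\beta=\hat p_k(s>q')$. Lowering $s$ changes $[q']_s$ only on $\{s>q'\}$.

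First compare $s$ with $\max(s/2,s_0)$. The logarithmic term rises by at most $\beta\ln2$, and the length penalty by $\varepsilon$. The mass cost falls by at least $\frac T2\int s-1/m$. Next compare $s$ with $s_0$. The logarithmic term rises by at most $\beta\ln(Tm^3)$, the mass cost does not rise, and the length penalty disappears. Optimality therefore gives

$$T\int s\le2\beta+4\varepsilon,\qquad t\zeta\le\beta/C_0.$$

Substituting into (12), for every $f\in\mathcal Q$,

$$\hat p_k(s>f/4)\le\hat p_k(Z_f)+\frac c{C_0}\beta+c\varepsilon.$$

Taking $f=q'$ and $C_0$ large gives $\beta\le2\hat p_k(Z_{q'})+c\varepsilon$. Now take $f=q$ and average over $k$. By (11) and $d_H^2(p,q')\le2\eta^2+2h^2$,

$$\frac1K\sum_k\hat p_k\big(s_k>q/4\ \text{ or }\ q>R\big)\le c(\eta^2+\varepsilon)+\frac c{C_0}h^2.\tag{13}$$

**Step 5: transferring the patch.** To bound $\hat\Phi_k(q)$, use $s^+=\max(s_k,\,q'\mathbf 1_G/(4T))$. This takes one more move and adds at most $q'(G)/4$ to the mass cost. Hence

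$$\hat\Phi_k(q)-\hat\Phi_k(q')\le\mathbb E_{\hat p_k}\Delta+\tfrac14q'(G)+\varepsilon,\qquad\Delta=\ln\frac{[q']_{s_k}}{[q]_{s^+}},$$

where $\Delta=0$ at points where all generators vanish.

On $G$ we have $\Delta\le\Lambda=\chi$. Off $G$ we have $\Delta\le\max(\ln y,0)\le\chi+\ln4$. If in addition $s_k\le q/4$ and $q\le R$, then $[q]_{s^+}=q$ and $[q']_{s_k}\le\max(q',q/4)$, so $\Delta\le\chi$. Altogether,

$$\Delta\le\chi+(\ln4)\,\mathbf 1[s_k>q/4\text{ or }q>R].$$

Suppose $\hat{\mathcal L}(q')\le\hat{\mathcal L}(q)$. Averaging over $k$ and applying (10) and (13) gives

$$0\le-\Big(\frac14-\frac c{C_0}\Big)h^2+c(\Lambda\eta^2+\varepsilon).$$

Fix $C_0$ so large that $c/C_0\le1/8$. Then $h^2\le c(\Lambda\eta^2+\varepsilon)$, and the same bound holds for $d_H^2(p,q')$. Finally, $\Lambda=O(\ln K)$, $\varepsilon=O(\zeta\ln(Km))$, and $J$ is equivalent to $d_H^2$. This proves (5). ∎

## D. Proof of Theorem 4

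We construct a stationary random walk on well-separated generators. At each step, the data distribution is close to the new generator. However, a single data point has the same joint law with the old generator as with the new one.

**A code.** Let $S=\{\pm1\}^{\mathbb Z_n}$ and $D=|S|=2^n$, and regard signs as elements of $\mathbb F_3$. There is a list $\Xi$ of $16D$ vectors in $\{\pm1\}^S$ such that, for every nonzero $u\in\mathbb F_3^S$ and every $a\in\mathbb F_3$,

$$\langle\xi,u\rangle\ne a\quad\text{for at least a quarter of the }\xi\in\Xi.\tag{14}$$

Indeed, a uniform $\xi$ satisfies the inequality with probability at least $1/2$. By Hoeffding's inequality, a random list fails with probability at most $3^{D+1}e^{-2D}<1$.

**Generators.** A *state* is $v=(i,z)$, with phase $i\in\mathbb Z_n$ and $z=(z_l)_{l\in\mathbb Z_n}$, where $z_l\in\mathbb F_3^S$. A *block* is a pair $(b,\xi)\in\mathbb Z_n\times\Xi$. For each block, define $y(z)\in\mathbb F_3^{\mathbb Z_n\setminus\{b\}}$ by

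$$y(z)_l=\langle\xi,z_l\rangle-\sum_{r\in S}r_l\,z_b(r),\qquad l\ne b.$$

Write $[i,b)$ for the cyclic interval $\{i,\dots,b-1\}$, which is empty when $i=b$. The generator $q_v$ picks a uniform block. It outputs that block together with $y(z)$, after adding independent uniform signs to the coordinates in $[i,b)$. Let $\mathcal Q=\{q_v\}$.

**Separation.** Suppose two states have different phases. In every block, their outputs are uniform on sets whose sizes differ by a factor of at least $2$. Their total variation distance is then at least $1/2$.

Suppose instead that the phases agree and $z_l\ne z'_l$ for some $l$. By (14), for every $b\ne l$, at least a quarter of the $\xi$ give $y(z)_l\ne y(z')_l$. In such a block, coordinate $l$ has two distinct point-mass laws, or is uniform on two distinct two-element subsets of $\mathbb F_3$. The distance within the block is at least $1/2$. Overall it is at least $\frac{n-1}n\cdot\frac18\ge\frac1{16}$.

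**The walk.** Choose a state $v=(i,z)$, a sign $\sigma$ and $r\in S$, independently and uniformly. Obtain $v'=(i+1,z')$ by adding $\sigma$ to the entry $z_i(r)$. Given $i$, each of $z$ and $z'$ is uniform and independent of $(\sigma,r)$.

Let $p$ agree with $q_v$ on the blocks with $b=i$, and with $q_{v'}$ on all other blocks. Then $\mathrm{TV}(p,q_{v'})\le1/n$.

*Claim.* If $x\sim p$, then $(v,x)$ and $(v',x)$ have the same law.

Condition on the block $(b,\xi)$ of $x$, which is independent of $(v,\sigma,r)$. Let $\mu_l$ be the joint law of a uniform state of phase $l$ and a sample from its generator in this block. Condition also on $i$.

- Suppose $i\ne b$. Then $(v',x)\sim\mu_{i+1}$ by definition. The vector $y(z')$ is obtained from $y(z)$ by adding $\sigma\xi(r)$ to coordinate $i$. This is a uniform sign independent of $z$, so $(v,x)\sim\mu_i$.
- Suppose $i=b$. Then the output is $y(z)$, so $(v,x)\sim\mu_i$. Moreover, $y(z)=y(z')+(\sigma r_l)_{l\ne b}$. The added vector consists of independent uniform signs and is independent of $z'$, so $(v',x)\sim\mu_{i+1}$.

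Averaging over $i\in\mathbb Z_n$ proves the claim.

**Clients.** All masses of $p$ are multiples of $1/N$, where $N=n\cdot16D\cdot2^{n-1}=8n4^n$. Put $K'=N\lfloor K/N\rfloor\ge K/2$. Mix $p$ and every generator with the same new point mass, giving that point weight $1-K'/K$. The claim still holds, the separation is at least $1/32$, and every $Kp(x)$ is now an integer.

List $Kp(x)$ copies of each point $x$, shuffle the list uniformly, and give client $k$ the point mass at its $k$-th entry $x_k$. The pooled distribution is exactly $p$. Given $(v,\sigma,r)$, each $x_k$ has law $p$. The claim therefore gives

$$\mathbb E\,\Phi_k(\delta_{x_k},q_v)=\mathbb E\,\Phi_k(\delta_{x_k},q_{v'})\quad\text{for every }k,$$

and so $\mathbb E\,\mathcal L(q_v)=\mathbb E\,\mathcal L(q_{v'})$.

There are finitely many outcomes. If $q_{v'}$ were the unique minimizer in all of them, then $\mathcal L(q_{v'})$ would always be finite and strictly below $\mathcal L(q_v)$, contradicting this equality. Some outcome therefore has a minimizer other than $q=q_{v'}$. ∎
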